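# A Short Convergence Proof for Weighted Resampling in Imbalanced Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the weighted resampling (WR) algorithm of Stocksieker, Pommeret and Charpentier (2023). Their main theorem says that the resampled covariate converges to a prescribed target distribution. We prove it by bounding the mean error of a single weight, using a Taylor expansion, a variance at one point and the law of large numbers. Uniform convergence of the kernel estimator, on which the original argument rests, is not needed. The proof allows weaker conditions on the bandwidth and the trimming level, and it requires no regularity or moment condition on the target density.

## 1 INTRODUCTION

A regression model is often trained on covariates whose density $f$ differs from the density $f_0$ in the population of interest. When both are known, a classical remedy is to resample the observations with weights $f_0/f$ (Rubin, 1988). Its consistency follows from the law of large numbers (Smith and Gelfand, 1992).

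In practice $f$ is unknown. Stocksieker et al. (2023) replace it by a kernel estimator $\hat f$, trimmed from below at a level $e_n\to0$. This kind of trimming already appears in Zhu and Fang (1996). Proposition 1 of Stocksieker et al. states that the resampled distribution still converges to the target. The difficulty is that each weight now depends on the whole sample, through a denominator that can be very small. Their argument, the only earlier one we know for this statement, controls all the weights at once through $\sup|\hat f-f|/e_n^2$. It therefore imports a uniform convergence rate, and such rates are proved with exponential inequalities and covering arguments (see Giné and Guillou, 2002).

Two other works are close. Delyon and Portier (2016) obtain fast rates for averages of $\varphi(X_i)/\hat f(X_i)$, when $\varphi$ is regular and has a compact support on which $f$ is bounded away from zero. As they do, we compare $\hat f$ with its own mean. Aeckerle-Willems et al. (2026, proof of Theorem 4.7) bound the mean error of a density ratio with a defensive mixture in the denominator, by an inequality similar to (4) below. In their setting a new sample is drawn from the estimated density, and integrability conditions are imposed on the target. Neither result contains the WR theorem.

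Our tools are standard, and the pointwise mean and variance calculations go back to Parzen (1962). The simplification comes from taking an expectation in place of a supremum. By symmetry, only one weight has to be studied. Integrating against the law of its observation then brings a factor $f$, which cancels the singular factor $1/f$.

The contributions of this note are: i) a short, self-contained proof of the WR theorem; ii) weaker conditions on the tuning sequences; and iii) two examples showing how the smoothness and support hypotheses must be understood. Section 2 gives the statement and its proof. Section 3 compares the two arguments on an example, and Section 4 discusses extensions. The examples of iii) are in the Supplement and play no part in the proof.

## 2 CONVERGENCE OF THE WR AND DA-WR ALGORITHMS

### 2.1 Notation

Let $X_1,\dots,X_n$ be iid real random variables with cdf $F$ and density $f$. The target law $\mathbb P_0$ has cdf $F_0$ and density $f_0$. Given a kernel $K$, a bandwidth $h_n>0$ and a trimming level $e_n>0$ with $e_n\to0$, set

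$$
\hat f(t)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{X_j-t}{h_n}\Big),
\qquad
\bar f(t)=\mathbb E\hat f(t)=\int K(u)f(t+h_nu)\,du .
$$

For any function $g$, write $g_{e_n}=\max(g,e_n)$.

The original statement leaves three conventions implicit. For an integer $k\ge1$, we fix them in the usual way.

- **Kernel.** $K$ is bounded, $\int K=1$ and $\int|u|^k|K(u)|\,du<\infty$. It is either nonnegative or of order $k$, meaning that $\int u^jK(u)\,du=0$ for $1\le j<k$.
- **Smoothness.** $f\in\mathcal C^k$ means that $f$ is $k$ times differentiable, with $f$ and $f^{(k)}$ bounded.
- **Support.** The support of $F$ contains that of $F_0$ when $f_0=0$ almost everywhere on $\{f=0\}$.

The Supplement shows that the theorem is false without the bound on the derivative, and also false for closed supports. The remark after the proof shows that any other convention on $K$ and $f$ under which the original uniform rate holds is covered too.

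### 2.2 WR algorithm

The algorithm draws observation $i$ with probability $q_i$, which yields the cdf $F^*$:

$$
\omega_i=\frac{f_0(X_i)}{\hat f_{e_n}(X_i)},\qquad
q_i=\frac{\omega_i}{\sum_j\omega_j},\qquad
F^*(x)=\sum_{i=1}^nq_i\mathbf 1_{\{X_i\le x\}} .
$$

If all the $\omega_i$ vanish, take $q_i=1/n$. The assumption of Stocksieker et al. is

**(C)**: for some $k\ge1$, $\ f\in\mathcal C^k$ and $\ h_n^k+\dfrac{\log n}{nh_n}=O(e_n^2)$.

From its rate condition we use only the weaker properties

$$
h_n^k=O(e_n)\qquad\text{and}\qquad nh_ne_n^2\to\infty. \tag{1}
$$

**Proposition 1.** *Under* **(C)**, *if the support of $F_0$ lies in that of $F$, then $F^*(x)\to F_0(x)$ in probability for every $x$.*

*Proof.* We write $c$ for constants that depend on neither $n$ nor $t$. Put $r_n=f/\bar f_{e_n}$, a deterministic function.

*Step 1: the mean.* We claim that

$$
0\le r_n\le c,\qquad\text{and}\qquad r_n(t)\to1\ \text{ whenever } f(t)>0. \tag{2}
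$$

The limit holds because $h_n\to0$ and $f$ is bounded and continuous, so that $\bar f(t)\to f(t)$. For the bound, fix $t$. Taylor's formula gives a polynomial $P$ of degree less than $k$ with

$$
P(0)=f(t),\qquad |P(u)-f(t+h_nu)|\le c\,h_n^k|u|^k .
$$

If $K$ has order $k$, then $f(t)=\int KP\le\bar f(t)+ch_n^k$. If $K\ge0$, then $Q\mapsto\int K|Q|$ is a norm on the finite-dimensional space of polynomials of degree less than $k$, so $f(t)=P(0)\le c\int K|P|\le c(\bar f(t)+h_n^k)$. In both cases (1) gives $f\le c\bar f_{e_n}$.

*Step 2: the variance.* Let $\mathbb E_t$ denote expectation with $X_1$ fixed at $t$. Then $\hat f(t)-\bar f(t)$ is the average of the $n$ terms $h_n^{-1}K((X_j-t)/h_n)-\bar f(t)$. The first is at most $2\|K\|_\infty/h_n$ in absolute value. The others are independent and centered, with variance at most $h_n^{-1}\|f\|_\infty\int K^2$. Since $nh_n\to\infty$,

$$
\mathbb E_t\big|\hat f(t)-\bar f(t)\big|\le\frac c{\sqrt{nh_n}} . \tag{3}
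$$

*Step 3: one weight.* Trimming is 1-Lipschitz and $\hat f_{e_n}\ge e_n$, so

$$
\Big|\frac f{\hat f_{e_n}}-r_n\Big|
=r_n\,\frac{|\bar f_{e_n}-\hat f_{e_n}|}{\hat f_{e_n}}
\le r_n\,\frac{|\hat f-\bar f|}{e_n}. \tag{4}
$$

Let $\rho_i=f_0(X_i)/f(X_i)$ be the ideal weights. Integrating against the density $f$ of $X_1$ and using (2)–(4), we get

$$
\mathbb E|\omega_1-\rho_1|
=\int_{\{f>0\}}f_0(t)\,\mathbb E_t\Big|\frac{f(t)}{\hat f_{e_n}(t)}-1\Big|\,dt
\le\int_{\{f>0\}}f_0\,|r_n-1|+\frac c{e_n\sqrt{nh_n}} . \tag{5}
$$

The first term tends to zero by (2) and dominated convergence, and the second by (1).

*Step 4: all the weights.* For a Borel set $A$, let $S_n(A)=\frac1n\sum_i\omega_i\mathbf 1_A(X_i)$. By symmetry,

$$
\mathbb E\Big|S_n(A)-\frac1n\sum_{i=1}^n\rho_i\mathbf 1_A(X_i)\Big|\le\mathbb E|\omega_1-\rho_1|\to0 .
$$

The variables $\rho_i\mathbf 1_A(X_i)$ are iid with mean $\int_{A\cap\{f>0\}}f_0=\mathbb P_0(A)$. By the law of large numbers, $S_n(A)\to\mathbb P_0(A)$ in probability. In particular $S_n(\mathbb R)\to1$. Hence, with probability tending to one, $F^*(x)$ equals $S_n((-\infty,x])/S_n(\mathbb R)$, and this ratio tends to $F_0(x)$ in probability. ∎

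**Remark (other conventions).** Steps 2–4 use only (2), the condition $nh_ne_n^2\to\infty$, the support condition, a bounded $f$ and a bounded integrable $K$. For such a kernel, replace our smoothness and moment conventions by any others that give $\sup|\hat f-f|=O_{\mathbb P}(e_n)$. Under (C), this is less than the original proof takes from its lemma.

Then $f$ is bounded, because $\hat f$ is. For some $M$, all large $n$ and every $t$, the events $\{|\hat f(t)-f(t)|\le Me_n\}$ and $\{|\hat f(t)-\bar f(t)|\le e_n\}$ both have probability above $1/2$, the second by Chebyshev's inequality. They therefore intersect, so $|\bar f-f|\le(M+1)e_n$ everywhere. This gives (2), and the proof applies.

### 2.3 DA-WR algorithm

The two-step algorithm first produces augmented data $X_1',\dots,X_n'$ and then applies WR to them. Let $q_i'$ be the new drawing probabilities and $F^{**}$ the resulting cdf. Stocksieker et al. add two assumptions, which it is enough to require in probability:

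**(C′)**: $\ \max_i|\mathbf 1_{\{X_i\le x\}}-\mathbf 1_{\{X_i'\le x\}}|=o(1/n)$ for every $x$;

**(C″)**: $\ \max_i|q_i-q_i'|=o(1/n)$.

Their second proposition follows from the first by their own argument, which we include for completeness.

**Proposition 2.** *If* **(C′)** *and* **(C″)** *are added to the hypotheses of Proposition 1, then $F^{**}(x)\to F_0(x)$ in probability for every $x$.*

*Proof.* Since $\sum_iq_i=1$,

$$
|F^{**}(x)-F^*(x)|\le\max_i|\mathbf 1_{\{X_i\le x\}}-\mathbf 1_{\{X_i'\le x\}}|+n\max_i|q_i-q_i'|\to0 .
$$

Proposition 1 concludes. ∎

## 3 ILLUSTRATION

Take the Beta laws $F=\mathcal B(9,9)$ and $F_0=\mathcal B(5,5)$ named in the numerical study of Stocksieker et al. We use the Gaussian kernel and $h_n=e_n=n^{-1/5}$, so that (C) holds with $k=2$.

### 3.1 The uniform bound

The original proof bounds the error by two terms, and neither is controlled here by the reasoning given for it.

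The first term is handled by applying the law of large numbers to $f_0(X_i)f(X_i)^{-2}\mathbf 1_{\{X_i\le x\}}$. This needs $\int_0^xf_0/f<\infty$, which is not among the hypotheses. Here $f_0/f$ is proportional to $t^{-4}(1-t)^{-4}$, so the integral is infinite for every $x>0$.

The second term needs $\sup|\hat f-f|/e_n^2\to0$ in probability. Here this fails already at $t=1/2$, where $n^{2/5}(\hat f(t)-f(t))$ has a nondegenerate normal limit. The uniform rate quoted in the original paper contains $\log n/(nh_n)$, whereas the usual rate contains its square root.

### 3.2 The bound in mean

Inequality (5) has no negative power of $f$ and only one factor $1/e_n$. In this example its last term is $O(n^{-1/5})$. Since $|\bar f-f|\le ch_n^2$, we also have

$$
|r_n-1|\le\mathbf 1_{\{f<e_n\}}+\frac{|\bar f-f|}{e_n}\le\mathbf 1_{\{f<e_n\}}+cn^{-1/5}.
$$

Within $[0,1]$, the set $\{f<e_n\}$ consists of two end intervals of length $O(e_n^{1/8})$, whose target mass is $O(e_n^{5/8})$. Thus $\mathbb E|\omega_1-\rho_1|=O(n^{-1/8})$.

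## 4 DISCUSSION AND PERSPECTIVES

The WR theorem needs the weights to be accurate only on average, and (5) establishes this directly. The same proof covers three further situations.

i) *The response.* Step 4 is unchanged if $\mathbf 1_A(X_i)$ is replaced by $\mathbf 1_A(X_i,Y_i)$ for iid pairs $(X_i,Y_i)$. The limit law has marginal $F_0$ and keeps the conditional law of $Y$ given $X$.

ii) *Several covariates.* In dimension $p$, use the multivariate Taylor formula and replace $nh_n$ by $nh_n^p$.

iii) *Discrete covariates.* Let $\hat f(t)$ be the empirical frequency of $t$, and replace integrals by sums. Then $\bar f=f$, so (2) is immediate, and (3) holds with $h_n=1$. It suffices that $e_n\to0$ and $ne_n^2\to\infty$.

The experiments of Stocksieker et al. use $e_n=1/(10n)$, which satisfies neither (C) nor (1). Such light trimming is outside the theorem considered here, as are data-driven bandwidths.

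## References

Aeckerle-Willems, C., Klebanov, I. and Weissmann, S. (2026). Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989.

Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli*, 22(4):2177–2208.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38(6):907–921.

Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33(3):1065–1076.

Rubin, D. B. (1988). Using the SIR algorithm to simulate posterior distributions. In *Bayesian Statistics 3*, 395–402.

Smith, A. F. M. and Gelfand, A. E. (1992). Bayesian statistics without tears: a sampling-resampling perspective. *The American Statistician*, 46(2):84–88.

Stocksieker, S., Pommeret, D. and Charpentier, A. (2023). Data augmentation for imbalanced regression. In *Proceedings of AISTATS 2023*. arXiv:2302.09288.

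Zhu, L.-X. and Fang, K.-T. (1996). Asymptotics for kernel estimate of sliced inverse regression. *Annals of Statistics*, 24(3):1053–1068.

---

# Supplementary Materials

## A Differentiability alone is not enough

We give a bounded $C^\infty$ density, with unbounded derivatives, for which WR fails. Take the Gaussian kernel, $h_n=n^{-1/2}$ and $e_n=n^{-1/5}$. The rate condition in (C) then holds for every $k$.

Let $\phi$ be a $C^\infty$ density vanishing outside $[0,1]$. The function $\phi_j(t)=\phi(2^j(t-j))$ vanishes outside $I_j=[j,j+2^{-j}]$ and has integral $2^{-j}$. Set

$$
f=\sum_{j\ge1}\phi_j,\qquad f_0=\sum_{j\ge1}\frac{2^j}{j(j+1)}\,\phi_j .
$$

These are $C^\infty$ densities, positive on the same set, and $F_0(2)=1/2$. We show that $F^*(2)\to0$ in probability.

*Numerator.* Since $f$ is smooth and bounded, $|f(t+v)-f(t)|\le c|v|$ for all $t\in I_1$ and $v\in\mathbb R$. On $I_1$ we therefore have $|\bar f-f|\le ch_n$, and so $r_n\le c$. By (3) and (4),

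$$
\mathbb E\,S_n((-\infty,2])=\int_{I_1}f_0(t)\,\mathbb E_t\Big[\frac{f(t)}{\hat f_{e_n}(t)}\Big]dt\le c .
$$

*Denominator.* Let $j=\lceil\frac34\log_2n\rceil$ and $\mu=n2^{-j}$, so that $n^{1/4}/2\le\mu\le n^{1/4}$. The number of observations in $I_j$ is binomial with mean $\mu$. The number with $\phi_j(X_i)\ge1/2$ is binomial with mean at least $\mu/2$, because $\int_{\{\phi<1/2\}}\phi\le1/2$. By Chebyshev's inequality, with probability tending to one the first number is at most $2\mu$ and the second is at least $\mu/4$.

All other observations are at distance at least $1/2$ from $I_j$. On this event, for large $n$ and all $t\in I_j$,

$$
\hat f(t)\le\frac{2\mu K(0)}{nh_n}+\frac1{h_n}K\Big(\frac1{2h_n}\Big)\le cn^{-1/4}<e_n .
$$

So $\hat f_{e_n}=e_n$ on $I_j$, and

$$
S_n(\mathbb R)\ge\frac1n\cdot\frac\mu4\cdot\frac{2^j}{2j(j+1)e_n}=\frac1{8j(j+1)e_n}\to\infty .
$$

Hence $F^*(2)=S_n((-\infty,2])/S_n(\mathbb R)\to0$ in probability.

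## B Inclusion of closed supports is not enough

Let $Z\subset[0,1]$ be closed, nowhere dense and of positive Lebesgue measure. Write its complement as a countable union of bounded open intervals, and for each take a smooth bump that is positive exactly on that interval. Summing these bumps with small enough positive coefficients and normalizing gives a density $f\in\mathcal C^k$ whose zero set is $Z$. Its closed support is $\mathbb R$.

Let $F_0$ be the equal mixture of the uniform laws on $Z$ and on $[2,3]$. Almost surely no observation falls in $Z$. Thus $F^*(1)=0$ as soon as one observation falls in $[2,3]$, whereas $F_0(1)=1/2$.
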